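\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hypograph}{hypo}
\DeclareMathOperator{\closure}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\real}{Re}
\DeclarePairedDelimiterX{\divx}[2]{(}{)}{#1\,\delimsize\|\,#2}
\DeclarePairedDelimiterX{\inp}[2]{\langle}{\rangle}{#1, #2}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assump}{Assumption}

\begin{document}

\title{A Variational Proof of Self-Concordance for Quasi-Entropies Composed with Positive Maps}
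\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasi-entropies are a family of matrix divergences that includes the quantum relative entropy. He, Saunderson and Fawzi showed that the hypograph of a concave quasi-entropy composed with positive linear maps has a natural self-concordant barrier with the least possible parameter, including when the maps take singular values. We give a short proof of this theorem in full. First, we write the function as the infimum of a quadratic whose coefficients are linear in the matrix variable. This formula holds for singular and nonsingular matrices alike. Second, we complete the square, which gives smoothness and all derivatives at once. Self-concordance then becomes the inequality $\tr[T^3]\leq(\tr[T^2])^{3/2}$ for a symmetric $2\times2$ matrix $T$. The proof needs no facial reduction, no compatibility theory, and no concavity theorem for the noncommutative perspective.
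\end{abstract}

\section{Introduction}\label{sec:intro}

Write $A\ll B$ for positive semidefinite matrices with $\ker B\subseteq\ker A$. The quantum relative entropy of such a pair is
\begin{equation*}
    S\divx{A}{B} \coloneqq \tr[A(\log A-\log B)].
\end{equation*}
Key rates, rate-distortion functions and several channel capacities are computed by minimizing functions of the form $S\divx{\mathcal{G}(X)}{\mathcal{H}(X)}$, where $\mathcal{G}$ and $\mathcal{H}$ are positive linear maps. Interior-point methods for these problems call for a self-concordant barrier for the epigraph. He, Saunderson and Fawzi~\cite[Theorem 3.1]{he2024} provided one with optimal parameter, for every quasi-entropy generated by an operator concave function. Their theorem allows the values of the maps to be singular, as they often are in applications. The purpose of this paper is to prove it more simply.

\paragraph{Proofs by compatibility}
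The proof in~\cite{he2024} is built on the compatibility condition of Nesterov and Nemirovskii~\cite{nesterov1994}. It starts from the result of Fawzi and Saunderson~\cite{fawzi2023} that noncommutative perspectives are compatible with their domain, which is obtained by differentiating a matrix-valued integral representation three times. Compatibility is inherited under a linear substitution whose image meets the open domain, and singular maps fail this requirement. For this reason,~\cite{he2024} compresses each map to its support, and checks, according to which of four boundary conditions holds, that the compression changes the function by a linear term. A general theorem~\cite[Theorem 5.4.4]{nesterov2018} then converts compatibility into self-concordance, and optimality is quoted from~\cite[Corollary 3.13]{fawzi2023}.

\paragraph{Operator concavity along lines}
The simplest later approach that we know of is due to the same authors~\cite{he2025}. They show that a $C^3$ function is compatible with its domain if its restrictions to lines are operator concave. For perspectives, this property follows from joint operator concavity~\cite{effros2009,ebadian2011} by a direct sum argument~\cite[Theorem 4.5]{he2025}, which replaces the derivative computation in~\cite{fawzi2023}. The conversion theorem and the lower bound are still needed. Also, smoothness is a hypothesis of the criterion, so for singular maps it has to be proved separately.

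\paragraph{Contributions}
We bypass the perspective and the compatibility calculus, and work with a scalar variational formula. The following example shows its form.

\begin{example}\label{exmp:qre}
    For $m\times m$ positive semidefinite matrices $A\ll B$, Lemma~\ref{lem:variational} below gives
    \begin{equation*}
        S\divx{A}{B} = \tr[A-B] + \sup_{Z} \int_0^1 \bigl( 2\real\tr[(B-A)Z] - (1-s)\tr[Z^\dag AZ] - s\tr[ZBZ^\dag] \bigr)\, s\,ds,
    \end{equation*}
    where $Z=Z(s)$ ranges over continuous functions $[0,1]\to\mathbb{C}^{m\times m}$. The expression being maximized is linear in $(A,B)$ and is a concave quadratic in $Z$. It contains no inverses or logarithms, and it keeps its form when positive maps of any rank are substituted for $A$ and $B$.
\end{example}

The main observation of this paper is that any finite function of this form has a self-concordant natural barrier, for elementary reasons. This shortens the earlier proofs in three places.
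\begin{enumerate}[label=(\roman*)]
    \item The passage to singular matrices is an exchange of two infima (Lemma~\ref{lem:variational}). This replaces the compression to supports, its correction terms, and the composition rules.
    \item Completing the square expresses the function through a single resolvent (Lemma~\ref{lem:resolvent}). Smoothness and the bound on the third derivative are read off from a geometric series. No integral or matrix function is differentiated, and concavity is obtained along the way.
    \item A $2\times2$ trace inequality, \eqref{eqn:two-by-two}, replaces the conversion theorem.
\end{enumerate}
Beyond basic convexity and Hilbert space theory, the only result used without proof is the classical integral formula for an operator concave function of one real variable. Both~\cite{fawzi2023} and~\cite{he2025} also use such a formula. For the logarithm it is an elementary integral, so the following case of Theorem~\ref{thm:main} is proved from first principles.

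\begin{corollary}[{\cite[Corollary 1.3]{he2024}}]\label{cor:main}
    Suppose that $\mathcal{G},\mathcal{H}:\mathbb{H}^n\to\mathbb{H}^m$ are positive linear maps and that $\mathcal{G}(X)\ll\mathcal{H}(X)$ whenever $X\succ0$. The closed epigraph of $X\mapsto S\divx{\mathcal{G}(X)}{\mathcal{H}(X)}$ on $\mathbb{H}^n_{++}$ has the $(n+1)$-logarithmically homogeneous self-concordant barrier
    \begin{equation*}
        (t,X)\mapsto-\log\bigl(t-S\divx{\mathcal{G}(X)}{\mathcal{H}(X)}\bigr)-\log\det(X),
    \end{equation*}
    and it has no self-concordant barrier with parameter below $n+1$.
\end{corollary}

Several ingredients come from earlier work. Variational formulas like that of Example~\ref{exmp:qre} are due to Pusz and Woronowicz~\cite{pusz1975,pusz1978} and Kosaki~\cite{kosaki1986}, and to Hiai~\cite[Theorem 3.5]{hiai2018} for general operator convex functions. Lemma~\ref{lem:variational} is a variant of these, which we prove directly. Representing positive forms by operators on a completed space is also the method of~\cite{pusz1975}. The formula in Lemma~\ref{lem:resolvent} has the shape of the butterfly realization of a matrix convex function~\cite{helton2006,pascoe2019}, although we use no realization theorem. The third derivative bound that it gives is the counterpart of~\cite[Lemma 3.7]{fawzi2023}. The cubic inequality in~\eqref{eqn:two-by-two} is familiar from the composition rule for the logarithm~\cite[Section 9.6.2]{boyd2004}. Finally, the optimality argument follows the method of~\cite[Section 3.3]{fawzi2023}, and is included to make the proof complete.

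\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Notation}
The real vector space of $n\times n$ Hermitian matrices is $\mathbb{H}^n$. Its positive semidefinite and positive definite cones are $\mathbb{H}^n_+$ and $\mathbb{H}^n_{++}$, with associated orders $\succeq$ and $\succ$. A linear map $\mathbb{H}^n\to\mathbb{H}^m$ is positive if it sends $\mathbb{H}^n_+$ into $\mathbb{H}^m_+$. Identity matrices and operators are written $\mathbb{I}$, and $e_1,\ldots,e_n$ is the standard basis. We regard $\mathbb{C}^{m\times m}$ as a real vector space with inner product $\inp{Z}{W}_F=\real\tr[Z^\dag W]$ and norm $\norm{\cdot}_F$. Every Hermitian matrix $T$ satisfies
\begin{equation}\label{eqn:cube}
    \abs{\tr[T^3]}\leq(\tr[T^2])^{3/2},
\end{equation}
because each of its eigenvalues has modulus at most $(\tr[T^2])^{1/2}$.

\paragraph{Barriers}
Let $\Omega$ be an open convex set in a finite-dimensional real vector space. Let $F:\Omega\to\mathbb{R}$ be a convex $C^3$ function that tends to $+\infty$ at each boundary point of $\Omega$. We call $F$ a $\nu$-self-concordant barrier for $\closure\Omega$ when, at every $x\in\Omega$ and in every direction $h$,
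\begin{align}
    \abs{\nabla^3F(x)[h,h,h]} &\leq 2(\nabla^2F(x)[h,h])^{3/2}, \label{eqn:sc}\\
    2\nabla F(x)[h]-\nabla^2F(x)[h,h] &\leq \nu. \label{eqn:nu}
\end{align}
When $\Omega$ is a cone, $\nu$-logarithmic homogeneity means that $F(\tau x)=F(x)-\nu\log\tau$ for $\tau>0$.

\paragraph{Quasi-entropies}
Let $A,B\in\mathbb{H}^m_+$ have orthonormal eigenbases $(u_i)$ and $(v_j)$, with eigenvalues $(a_i)$ and $(b_j)$. Put $k_{ij}=u_i^\dag v_j$, so that $\sum_i\abs{k_{ij}}^2=\sum_j\abs{k_{ij}}^2=1$. For $A,B\succ0$, the quasi-entropy generated by $g:(0,\infty)\to\mathbb{R}$ is
\begin{equation}\label{eqn:quasi}
    S_g\divx{A}{B}=\sum_{i,j=1}^m \abs{k_{ij}}^2\,a_i\,g(b_j/a_i).
\end{equation}
This is the definition $\Psi[P_g(A\otimes\mathbb{I},\mathbb{I}\otimes\overline{B})]$ of~\cite{he2024}, written in the common eigenbasis $u_i\otimes\overline{v_j}$ of the two commuting arguments. As in~\cite{he2024}, for general $A,B\succeq0$ we set
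\begin{equation}\label{eqn:limit}
    S_g\divx{A}{B}=\lim_{\varepsilon\downarrow0}S_g\divx{A+\varepsilon\mathbb{I}}{B+\varepsilon\mathbb{I}}.
\end{equation}

\section{Optimal self-concordant barriers}\label{sec:main}

Throughout this section, $g:(0,\infty)\to\mathbb{R}$ is operator concave, that is, $A\mapsto g(A)$ is concave in the order $\succeq$ on positive definite matrices of every size. We fix positive linear maps $\mathcal{N}_1,\mathcal{N}_2:\mathbb{H}^n\to\mathbb{H}^m$ and study
\begin{equation*}
    f(X)\coloneqq S_g\divx{\mathcal{N}_1(X)}{\mathcal{N}_2(X)},\qquad X\in\mathbb{H}^n_{++}.
\end{equation*}
Put $\hat g(x)=xg(1/x)$. Both $g$ and $\hat g$ are concave, so their limits $g(0^+)$ and $\hat g(0^+)$ at zero exist in $[-\infty,\infty)$. The hypothesis of~\cite{he2024} is as follows, where we read the misprint ``$>\infty$'' there as ``$>-\infty$''.

\begin{assump}\label{assump:finite}
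    At least one of these statements is true.
    \begin{enumerate}[label=(\roman*)]
        \item $\hat g(0^+)$ is finite, and $\mathcal{N}_1(X)\ll\mathcal{N}_2(X)$ whenever $X\succ0$.
        \item $g(0^+)$ is finite, and $\mathcal{N}_2(X)\ll\mathcal{N}_1(X)$ whenever $X\succ0$.
        \item $\mathcal{N}_1(X)$ and $\mathcal{N}_2(X)$ have the same kernel whenever $X\succ0$.
        \item $g(0^+)$ and $\hat g(0^+)$ are both finite.
    \end{enumerate}
\end{assump}

For us, the assumption serves only to make $f$ real-valued. To see that it does, take the limit~\eqref{eqn:limit} term by term in~\eqref{eqn:quasi}. A term converges if $a_i$ and $b_j$ are both positive or both zero. A term with $a_i>0=b_j$ converges if $g(0^+)$ is finite, and it vanishes if $A\ll B$, since then $a_ik_{ij}=u_i^\dag Av_j=0$. The terms with $a_i=0<b_j$ behave symmetrically, because $ag(b/a)=b\hat g(a/b)$.

\begin{theorem}[{\cite[Theorem 3.1]{he2024}}]\label{thm:main}
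    Suppose that $f$ is finite on $\mathbb{H}^n_{++}$, as it is under Assumption~\ref{assump:finite}. On the set $\Omega=\{(t,X)\in\mathbb{R}\times\mathbb{H}^n_{++}:t<f(X)\}$, define
    \begin{equation*}
        F(t,X)=-\log(f(X)-t)-\log\det(X).
    \end{equation*}
    Then $F$ is an $(n+1)$-logarithmically homogeneous self-concordant barrier for $\mathcal{K}\coloneqq\closure\Omega=\closure\hypograph f$. No self-concordant barrier for $\mathcal{K}$ has parameter below $n+1$.
\end{theorem}

The proof is given in Section~\ref{subsec:proof}. Corollary~\ref{cor:main} is the case $g=\log$ with $t$ replaced by $-t$, since $S_{\log}=-S$ and $\hat g(0^+)=0$.

\subsection{Classical preliminaries}\label{subsec:classical}

We use two standard facts. The first is the integral formula from the theory of L\"owner and Kraus. It is stated in this form in~\cite[Theorem 2.2]{fawzi2023}, and in an equivalent form in~\cite{lesniewski1999}.

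\begin{lemma}\label{lem:integral}
    An operator concave function $g:(0,\infty)\to\mathbb{R}$ is differentiable, and for some finite positive Borel measure $\mu$ on $[0,1]$ it satisfies
    \begin{equation*}
        g(x)=g(1)+g'(1)(x-1)-\int_0^1\frac{(x-1)^2}{1-s+sx}\,d\mu(s),\qquad x>0.
    \end{equation*}
\end{lemma}

For $g=\log$, direct integration verifies this with $d\mu(s)=s\,ds$. The second fact is a special case of a textbook lower bound~\cite[Theorem 5.4.1]{nesterov2018}. Its short proof is recalled in Appendix~\ref{appdx:lower}.

\begin{lemma}\label{lem:lower}
    Let $G$ be a $\nu$-self-concordant barrier for a closed convex cone $\mathcal{C}$. Let $p_0,\ldots,p_n\in\mathcal{C}$ have sum $x\in\interior\mathcal{C}$. If $\beta>0$ and $x-\beta p_i\notin\interior\mathcal{C}$ for every $i$, then $\nu\geq(n+1)/\beta$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

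Let $\mathbb{V}$ be the real vector space of continuous functions $[0,1]\to\mathbb{C}^{m\times m}$, and let $\mu$ be as in Lemma~\ref{lem:integral}. For $H\in\mathbb{H}^n$ and $Z,W\in\mathbb{V}$, define
\begin{align*}
    \ell(H)&=g(1)\tr[\mathcal{N}_1(H)]+g'(1)\tr[\mathcal{N}_2(H)-\mathcal{N}_1(H)],\\
    L_H(Z)&=\int_0^1\inp[\big]{\mathcal{N}_2(H)-\mathcal{N}_1(H)}{Z(s)}_F\,d\mu(s),\\
    Q_H(Z,W)&=\int_0^1\inp[\big]{Z(s)}{(1-s)\,\mathcal{N}_1(H)W(s)+s\,W(s)\mathcal{N}_2(H)}_F\,d\mu(s).
\end{align*}
All three depend linearly on $H$. The bilinear form $Q_H$ is symmetric. It is positive semidefinite for $H\succeq0$, because the maps are positive.

\begin{lemma}\label{lem:variational}
    For every $X\in\mathbb{H}^n_{++}$,
    \begin{equation}\label{eqn:variational}
        f(X)=\ell(X)+\inf_{Z\in\mathbb{V}}\bigl\{Q_X(Z,Z)-2L_X(Z)\bigr\}.
    \end{equation}
\end{lemma}
\begin{proof}
    Take $A=\mathcal{N}_1(X)$ and $B=\mathcal{N}_2(X)$ in the notation of Section~\ref{sec:preliminaries}. Fix $\varepsilon>0$, and put $d_{ij}(s)=(1-s)a_i+sb_j+\varepsilon>0$. Inserting Lemma~\ref{lem:integral} into~\eqref{eqn:quasi} gives
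    \begin{equation}\label{eqn:regularized}
        S_g\divx{A+\varepsilon\mathbb{I}}{B+\varepsilon\mathbb{I}}=\ell(X)+\varepsilon mg(1)-\sum_{i,j}\int_0^1\frac{(b_j-a_i)^2\abs{k_{ij}}^2}{d_{ij}(s)}\,d\mu(s).
    \end{equation}
    In the orthonormal coordinates $z_{ij}=u_i^\dag Zv_j$, the matrices $AZ$, $ZB$ and $B-A$ have entries $a_iz_{ij}$, $b_jz_{ij}$ and $(b_j-a_i)k_{ij}$. Hence
    \begin{align*}
        J_\varepsilon(Z)&\coloneqq Q_X(Z,Z)-2L_X(Z)+\varepsilon\int_0^1\norm{Z(s)}_F^2\,d\mu(s)\\
        &=\sum_{i,j}\int_0^1\Bigl(d_{ij}(s)\abs{z_{ij}(s)}^2-2(b_j-a_i)\real\bigl(\overline{k_{ij}}\,z_{ij}(s)\bigr)\Bigr)\,d\mu(s).
    \end{align*}
    The integrands are minimized pointwise by the continuous functions $z_{ij}(s)=(b_j-a_i)k_{ij}/d_{ij}(s)$. Substituting these shows that the right side of~\eqref{eqn:regularized} equals $\ell(X)+\varepsilon mg(1)+\inf_ZJ_\varepsilon(Z)$. Since $J_\varepsilon$ is nondecreasing in $\varepsilon$,
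    \begin{equation*}
        \lim_{\varepsilon\downarrow0}\,\inf_{Z}J_\varepsilon(Z)=\inf_{\varepsilon>0}\,\inf_{Z}J_\varepsilon(Z)=\inf_{Z}\,\inf_{\varepsilon>0}J_\varepsilon(Z)=\inf_{Z}\bigl\{Q_X(Z,Z)-2L_X(Z)\bigr\}.\qedhere
    \end{equation*}
\end{proof}

Next we complete the square in~\eqref{eqn:variational}. The form $Q_X$ may be degenerate, and the infimum need not be attained in $\mathbb{V}$. We deal with both points by using $Q_X$ itself as the inner product.

\begin{lemma}\label{lem:resolvent}
    Suppose that $f$ is finite on $\mathbb{H}^n_{++}$. Fix $X\succ0$ and write $r(H)=\norm{X^{-1/2}HX^{-1/2}}_F$. There is a real Hilbert space $E$, together with scalars $\lambda_H$, vectors $w_H\in E$ and self-adjoint operators $M_H$ on $E$, all linear in $H\in\mathbb{H}^n$, such that $\norm{M_H}\leq r(H)$ and
    \begin{equation}\label{eqn:resolvent}
        f(X+H)=f(X)+\lambda_H-\inp{w_H}{(\mathbb{I}+M_H)^{-1}w_H}\qquad\text{whenever }r(H)<1.
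    \end{equation}
    In particular, $f$ is $C^\infty$ on $\mathbb{H}^n_{++}$.
\end{lemma}
\begin{proof}
    Give $\mathbb{V}$ the semi-inner product $\inp{Z}{W}=Q_X(Z,W)$. Let $E$ be the Hilbert space obtained by factoring out the null vectors and completing.

    We first represent $Q_H$ on $E$. With $r=r(H)$ we have $rX\pm H\succeq0$, and therefore $\abs{Q_H(Z,Z)}\leq r\norm{Z}^2$. Polarization gives $\abs{Q_H(Z,W)}\leq\frac r2(\norm{Z}^2+\norm{W}^2)$. Replacing $(Z,W)$ by $(cZ,W/c)$ and optimizing over $c>0$ improves the right side to $r\norm{Z}\norm{W}$. Thus $Q_H(Z,W)=\inp{Z}{M_HW}$ for a unique self-adjoint operator $M_H$ on $E$, and $\norm{M_H}\leq r$.

    We next represent $L_H$. If $P\succ0$ and $Z\in\mathbb{V}$, then~\eqref{eqn:variational} shows that $c^2Q_P(Z,Z)-2cL_P(Z)+\ell(P)-f(P)\geq0$ for all real $c$. Taking the discriminant,
    \begin{equation*}
        L_P(Z)^2\leq(\ell(P)-f(P))\,Q_P(Z,Z)\leq(\ell(P)-f(P))\,r(P)\norm{Z}^2.
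    \end{equation*}
    Positive definite matrices span $\mathbb{H}^n$, so every $L_H$ is bounded. Thus $L_H(Z)=\inp{y_H}{Z}$ for a unique $y_H\in E$. By uniqueness, $M_H$ and $y_H$ are linear in $H$.

    Now let $r(H)<1$, so that $X+H\succ0$ and $\mathbb{I}+M_H$ is positive and invertible. By density and continuity, \eqref{eqn:variational} becomes
    \begin{equation*}
        f(X+H)=\ell(X+H)+\inf_{Z\in E}\bigl\{\inp{Z}{(\mathbb{I}+M_H)Z}-2\inp{y_X+y_H}{Z}\bigr\}.
    \end{equation*}
    At $H=0$ the minimizer is $y_X$, and $f(X)=\ell(X)-\norm{y_X}^2$. For general $H$, substitute $Z=y_X+z$ and set
    \begin{equation*}
        w_H=y_H-M_Hy_X,\qquad\lambda_H=\ell(H)+\inp{y_X}{M_Hy_X-2y_H}.
    \end{equation*}
    This gives
    \begin{equation*}
        f(X+H)=f(X)+\lambda_H+\inf_{z\in E}\bigl\{\inp{z}{(\mathbb{I}+M_H)z}-2\inp{w_H}{z}\bigr\}.
    \end{equation*}
    The minimizer is $z=(\mathbb{I}+M_H)^{-1}w_H$, which proves~\eqref{eqn:resolvent}. Inversion of bounded operators is smooth, so $f$ is $C^\infty$ near the arbitrary point $X$.
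\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    \emph{Domain and homogeneity.} By~\eqref{eqn:variational}, $f$ is an infimum of linear functions, one of which is $\ell$. It is therefore concave and positively homogeneous, and $f\leq\ell$. It is smooth by Lemma~\ref{lem:resolvent}. Hence $\Omega$ is an open convex cone, so $\Omega=\interior\mathcal{K}$, and $F$ is smooth and $(n+1)$-logarithmically homogeneous. Along a sequence in $\Omega$ converging to a boundary point, both factors of $e^{-F}=(f(X)-t)\det(X)$ stay bounded, since $0<f(X)-t\leq\ell(X)-t$. The second factor tends to zero if the limiting matrix is singular, and the first does otherwise. Thus $F\to+\infty$.

    \emph{Self-concordance.} Fix $x=(t,X)\in\Omega$ and a direction $h=(\eta,H)$. Put $\zeta=f(X)-t$, $Y=X^{-1/2}HX^{-1/2}$ and $r=\norm{Y}_F$. Expanding~\eqref{eqn:resolvent} in a geometric series gives
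    \begin{equation*}
        F(x+\tau h)-F(x)=-\log\bigl(1+\alpha\tau-\gamma^2\tau^2+\kappa\tau^3+O(\tau^4)\bigr)-\log\det(\mathbb{I}+\tau Y),
    \end{equation*}
    where $\alpha=(\lambda_H-\eta)/\zeta$, $\gamma=\norm{w_H}/\sqrt{\zeta}$ and $\kappa=\inp{w_H}{M_Hw_H}/\zeta$. Therefore
    \begin{align*}
        \nabla F(x)[h]&=-\alpha-\tr[Y],\\
        \nabla^2F(x)[h,h]&=\alpha^2+2\gamma^2+r^2,\\
        \nabla^3F(x)[h,h,h]&=-2\bigl(\alpha^3+3\alpha\gamma^2+3\kappa+\tr[Y^3]\bigr).
    \end{align*}
    In particular $F$ is convex, and~\eqref{eqn:nu} holds with $\nu=n+1$ because
    \begin{equation*}
        2\nabla F(x)[h]-\nabla^2F(x)[h,h]=n+1-(1+\alpha)^2-\norm{\mathbb{I}+Y}_F^2-2\gamma^2.
    \end{equation*}
    We have $\abs{\kappa}\leq r\gamma^2$ since $\norm{M_H}\leq r$, and $\abs{\tr[Y^3]}\leq r^3$ by~\eqref{eqn:cube}. Applying~\eqref{eqn:cube} once more, to
    \begin{equation*}
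        T=\begin{bmatrix}\abs{\alpha}&\gamma\\\gamma&r\end{bmatrix},
    \end{equation*}
    we obtain
    \begin{equation}\label{eqn:two-by-two}
        \tfrac12\abs{\nabla^3F(x)[h,h,h]}\leq\abs{\alpha}^3+3\abs{\alpha}\gamma^2+3r\gamma^2+r^3=\tr[T^3]\leq(\tr[T^2])^{3/2}.
    \end{equation}
    As $\tr[T^2]=\alpha^2+2\gamma^2+r^2=\nabla^2F(x)[h,h]$, this is~\eqref{eqn:sc}.

    \emph{Optimality.} Fix $\delta>0$ and put $\beta=1+n\delta$. The matrices $P_i=e_ie_i^\top+\delta\mathbb{I}$, for $i=1,\ldots,n$, are positive definite and sum to $\beta\mathbb{I}$. Let $\sigma=\sum_{i=1}^nf(P_i)$, and choose $\rho>0$ so large that
    \begin{equation}\label{eqn:rho}
        \sigma-\rho<f(\beta\mathbb{I})<\sigma+(\beta-1)\rho.
    \end{equation}
    The points $p_i=(f(P_i),P_i)$ belong to $\mathcal{K}$. So does $p_0=(-\rho,0)$, which is the limit of $(\varepsilon f(\mathbb{I})-\rho,\varepsilon\mathbb{I})\in\Omega$ as $\varepsilon\downarrow0$. The sum of $p_0,\ldots,p_n$ is $x=(\sigma-\rho,\beta\mathbb{I})$, and~\eqref{eqn:rho} shows that $x\in\Omega$ and $x-\beta p_0\notin\Omega$. For $i\geq1$, the matrix part of $x-\beta p_i$ has $i$-th diagonal entry $-\beta\delta<0$, so $x-\beta p_i\notin\Omega$ as well. By Lemma~\ref{lem:lower}, every $\nu$-self-concordant barrier for $\mathcal{K}$ has $\nu\geq(n+1)/(1+n\delta)$. Letting $\delta\downarrow0$ finishes the proof.
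\end{proof}

\section{Concluding remarks}

After Lemma~\ref{lem:variational}, the proof makes no reference to $g$, to the maps, or to their kernels. It uses only that $f$ is finite and has the form~\eqref{eqn:variational}, with data linear in $X$ and with $Q_X$ positive semidefinite for $X\succeq0$. We close with two comments on this class of functions.

\paragraph{Sums of quasi-entropies}
The class is closed under addition, since one can take the direct sum of the spaces $\mathbb{V}$. The conclusions of Theorem~\ref{thm:main} therefore hold for any finite sum of real-valued functions of the type studied in Section~\ref{sec:main}. This includes the quantum mutual information cone of~\cite{he2024}.

\paragraph{Other divergences}
The methods of~\cite{fawzi2023,he2025} also reach results that lie outside Theorem~\ref{thm:main} and are not treated here, namely barriers for matrix-valued hypographs and for sandwiched R\'enyi entropies. It would be useful to know whether the sandwiched trace functions admit an explicit formula of the form~\eqref{eqn:variational}.

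\appendix

\section{Proof of Lemma~\ref{lem:lower}}\label{appdx:lower}

The argument below is the standard one from~\cite{nesterov2018}, reduced to one-variable calculus.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
    Let $\varphi(\tau)=G(x+\tau h)$ for a direction $h$. Applying~\eqref{eqn:nu} to all multiples of $h$ gives $(\varphi')^2\leq\nu\varphi''$. If $\varphi'(\tau_0)>0$, then to the right of $\tau_0$ the function $1/\varphi'$ is positive and has derivative at most $-1/\nu$. The domain of $\varphi$ therefore cannot contain $\tau_0+\nu/\varphi'(\tau_0)$. For $h=-x$ the domain contains $[0,1)$, and so $-\nabla G(x)[x]\leq\nu$.

    For $h=p_i$ the domain is $(-\beta_i,\infty)$ with $0<\beta_i\leq\beta$, so the same observation shows that $\varphi'\leq0$ everywhere. Since $\varphi\to+\infty$ at $-\beta_i$, we have $\varphi''(\tau_k)\to+\infty$ along some sequence $\tau_k\downarrow-\beta_i$. By~\eqref{eqn:sc}, $(\varphi'')^{-1/2}$ is $1$-Lipschitz on any interval where $\varphi''>0$. Hence $\varphi''$ never reaches zero, and comparison with the points $\tau_k$ gives $\varphi''(\tau)\geq(\tau+\beta_i)^{-2}$. Consequently
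    \begin{equation*}
        -\nabla G(x)[p_i]=-\varphi'(0)\geq\int_0^\infty\varphi''(\tau)\,d\tau\geq\frac{1}{\beta_i}\geq\frac1\beta.
    \end{equation*}
    Summing over $i$ yields $\nu\geq-\nabla G(x)[x]\geq(n+1)/\beta$.
\end{proof}

\end{document}
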